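# Faster Noisy Power Method with Sharp Noise Tolerance on Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The noisy power method computes the top-$k$ eigenspace of an $n\times n$ matrix from inexact products with blocks of $p$ vectors. Momentum lowers its iteration count to $\tilde O(\sqrt{\lambda_k/\Delta})$, where $\Delta$ is the spectral gap (Xu and Li, 2022). For general adversarial noise, however, the best known analysis (Aguié et al., 2026) initially allows only $O(\Delta\sqrt{p/n})$ along the leading eigenvectors. We show that a fixed increasing momentum schedule keeps the accelerated rate and replaces this tolerance by one that depends on the whole spectrum. The new tolerance is never smaller in order. In high dimension it is of order $\sqrt{\lambda_k\Delta}\sqrt{p/n}$ for evenly spread eigenvalues, and of order $\lambda_k\sqrt{p/n}$, with no gap dependence, for decaying ones. Under constant-factor oversampling, on every spectrum where the tolerance is well below $\Delta$, it is optimal up to a constant among momentum schedules and up to logarithmic factors among all algorithms. The earlier accelerated iterations provably fail at polynomially smaller noise. We give applications to distributed and streaming PCA.

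**Keywords:** Noisy power method, momentum schedule, noise tolerance, lower bounds

## 1. Introduction

Dominant eigenspaces are often computed from matrix products that carry errors, caused for example by sampling, privacy mechanisms or unreliable communication. Hardt and Price (2014) gave a general analysis of the power method in this setting, with the gap $\Delta=\lambda_k-\lambda_{k+1}$. Balcan et al. (2016) extended it to the wider gap $\lambda_k-\lambda_{q+1}$, where $q$ lies between the target rank $k$ and the iteration rank $p$. Both analyses need $\tilde O(\lambda_k/\Delta)$ iterations.

Momentum (Xu et al., 2018; Mai and Johansson, 2019) reduces this count to its square root. Xu and Li (2022, Theorem 1) obtained the accelerated rate for the wider gap. They assume $\lambda_q>\lambda_{q+1}$ and require the noise to satisfy a column-space inclusion. Xu (2023) removed the inclusion at the cost of stringent norm bounds. Aguié et al. (2026) then proved acceleration for $p=k$ under the noise conditions of Hardt and Price, and showed that these conditions are tight for their iteration in the worst case.

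There are two such conditions. The first, $\|\boldsymbol\xi_t\|_2\lesssim\epsilon\Delta$, governs the final accuracy $\epsilon$. The second prevents the noise from erasing the small overlap between a random start and the target. It limits the noise along the leading eigenvectors to $O(\Delta\sqrt{p/n})$, so it is the binding condition in high dimension. In the matrix that shows its tightness, all $n-k$ unwanted eigenvalues sit at the edge of the gap, which is unusual for data matrices. This leads to our question:

*On a given spectrum, how much adversarial noise can be tolerated from a random start, and can that much be tolerated at the accelerated rate?*

We answer it with the iteration

$$
\mathbf X_{t+1}\mathbf R_{t+1}=\mathbf A\mathbf X_t-\beta_t\mathbf X_{t-1}\mathbf R_t^{-1}+\boldsymbol\xi_t,\qquad \beta_t=\beta\,\frac{t(t+5)}{(t+2)(t+3)}, \tag{1}
$$

whose left side is a QR factorization. It differs from the iteration of Xu and Li only in that the momentum rises to $\beta$ gradually. We prove that the factor $\sqrt n/\Delta$ in the second condition can be replaced by

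$$
\frac{\sqrt p}{\Delta}+\sum_{j>q}\frac1{\sqrt{j-q}\,(\lambda_k-\lambda_j)},
$$

and we give matching lower bounds. The gain arises because the noise acts in proportion to the norm of the unnormalized iterate. The warm-up removes eigenvalues far below $\lambda_k$ within a few steps, after which they no longer contribute to that norm.

The schedule generates Gegenbauer polynomials. Such Jacobi-type iterations are known for linear inverse problems (Brakhage, 1987) and gossip (Berthier et al., 2020), and Tropp (2022) used spectral decay to improve noiseless Krylov iteration counts. Our contribution is the noise threshold and its optimality. Like Xu (2023) and Aguié et al. (2026), we expand the noise through a three-term recurrence. Instead of contracting an angle at each step, we bound one weighted sum over an entire trajectory. Leading components are estimated backward in time and trailing components forward, as in the classical Lyapunov–Perron method.

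## 2. Notions and Notations

Let $\mathbf A\in\mathbb R^{n\times n}$ be positive semi-definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\mathbf u_j$. Write $\mathbf U_j=[\mathbf u_1,\dots,\mathbf u_j]$ and $\mathbf U_{-j}=[\mathbf u_{j+1},\dots,\mathbf u_n]$, and let $\boldsymbol\Sigma_j,\boldsymbol\Sigma_{-j}$ be the corresponding diagonal matrices of eigenvalues. All norms are Euclidean or spectral. If $\boldsymbol\Pi$ is the orthogonal projection onto $\mathrm{col}(\mathbf X)$, then $\sin\theta_{\max}(\mathbf X,\mathbf U_k)=\|(\mathbf I-\boldsymbol\Pi)\mathbf U_k\|$. The Chebyshev polynomials of the first and second kinds are $\mathsf T_l$ and $\mathsf U_l$.

The iteration starts from a standard Gaussian matrix $\mathbf G=\mathbf X_0\mathbf R_0\in\mathbb R^{n\times p}$. For any schedule, the matrices $\mathbf Z_t=\mathbf X_t\mathbf R_t\cdots\mathbf R_0$ satisfy

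$$
\mathbf Z_{t+1}=(\mathbf A+\mathbf E_t)\mathbf Z_t-\beta_t\mathbf Z_{t-1},\qquad \mathbf E_t=\boldsymbol\xi_t\mathbf X_t^\top,\quad \mathbf Z_0=\mathbf G,\quad \mathbf Z_{-1}=\mathbf 0. \tag{2}
$$

If some $\mathbf R_t$ is singular, we take (2) as the definition of the method. In that case $\mathbf X_t$ is any column-orthonormal $n\times p$ matrix whose span contains $\mathrm{col}(\mathbf Z_t)$, and statements about the output refer to $\mathrm{col}(\mathbf Z_T)$. The noise may depend arbitrarily on $\mathbf A$, $\mathbf G$ and the iterates.

## 3. Faster Noisy Power Method with Warm-Up

Algorithm 1 states the method. We present the results and then prove the upper bound. The lemmas and lower bounds are proved in the Appendix.

> **Algorithm 1** (Noisy power method with momentum warm-up)
>
> **Input:** $\mathbf A$, momentum limit $\beta>0$, iteration rank $p$, iteration number $T$.
>
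> 1. Set $\mathbf X_{-1}=\mathbf 0$ and QR factorize a standard Gaussian $\mathbf G=\mathbf X_0\mathbf R_0$.
> 2. For $t=0,\dots,T-1$, obtain $\mathbf A\mathbf X_t+\boldsymbol\xi_t$ and compute $\mathbf X_{t+1},\mathbf R_{t+1}$ by (1).
>
> **Output:** $\mathbf X_T$.

### 3.1. Main Results

Throughout, $1\le k\le q\le p<n$, $\lambda_k>2\sqrt\beta\ge\lambda_{q+1}$, and $\Delta=\lambda_k-2\sqrt\beta$. For confidence parameters $r\ge p$ and $\tau\ge1$, define

$$
H=\frac{\sqrt r}{\Delta}+\sum_{j=q+1}^n\frac1{\sqrt{j-q}\,(\lambda_k-\lambda_j)},\qquad
\delta_\star=\frac{\sqrt p-\sqrt{q-1}}{\tau H}. \tag{3}
$$

**Theorem 1** *Let $\epsilon\in(0,1)$, $M=\max\{1/\epsilon,\Delta/\delta_\star\}$ and*

$$
T_0=\Big\lceil 24\sqrt{\lambda_k/\Delta}\,\log(8M)\Big\rceil .
$$

*With probability at least $1-\tau^{-(p+1-q)}-2e^{-r/2}$ over $\mathbf G$, the following holds. For every noise sequence satisfying*

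$$
\|\mathbf U_{-k}^\top\boldsymbol\xi_t\|\le\frac{\epsilon\Delta}{32},\qquad
\|\mathbf U_q^\top\boldsymbol\xi_t\|\le\frac{\delta_\star}{4000}, \tag{4}
$$

*Algorithm 1 with $T=T_0$ gives $\sin\theta_{\max}(\mathbf X_T,\mathbf U_k)<\epsilon$.*

*If $q=k$, this holds for every $T\ge T_0$. If $p=q=k$, the second bound in (4) may also be increased by $\frac\Delta4\cos\theta_{\max}(\mathbf X_t,\mathbf U_k)$. All statements remain true if $H$ is replaced by a larger number.*

The next theorem shows that $H$ is the right quantity. For an arbitrary schedule, put $Q_0=1$, $Q_1(x)=x$ and $Q_{t+1}(x)=xQ_t(x)-\beta_tQ_{t-1}(x)$. We call a deterministic schedule *admissible* if $\beta_t\ge0$ and $Q_t(\lambda_k)>0$ for all $t\le T$. This covers the plain power method, Algorithm 1, and the iterations of Xu and Li and of Aguié et al.

**Theorem 2** *Consider any spectrum with $H\ge66\sqrt r/\Delta$, and any $T\ge1$.*

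*(a) Run (2) with any admissible schedule. With probability at least $1-e^{-4p}$, there is noise with columns parallel to $\mathbf u_k$ and $\|\boldsymbol\xi_t\|\le192\sqrt p/H$ for which $\sin\theta_{\max}(\mathbf X_T,\mathbf U_k)\ge1/\sqrt2$.*

*(b) Suppose $\sqrt r\ge\sqrt p+\sqrt{2\log(20(T+1))}$. There is a random matrix $\mathbf A'\succeq\mathbf 0$ with*

$$
\lambda_j(\mathbf A')=\lambda_j\quad(j\le k),\qquad \lambda_{j+1}\le\lambda_j(\mathbf A')\le\lambda_j\quad(j>k),
$$

*where $\lambda_{n+1}=0$, and an oracle returning $\mathbf A'\mathbf X+\boldsymbol\xi$ with $\|\boldsymbol\xi\|\le12\sqrt r\,\log(n)/H$, that have the following property. Every randomized algorithm making $T$ adaptive column-orthonormal $n\times p$ queries and returning a subspace of dimension at most $p$ has, with probability at least $0.8$, error $\sin\theta_{\max}\ge0.99$ against a top-$k$ eigenspace of $\mathbf A'$.*

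Theorem 1 applies to every matrix in part (b) with the same $\beta,\Delta,H$. Finally, no better analysis of the earlier accelerated iterations could yield Theorem 1.

**Proposition 3** *Suppose that $n\ge512p$, $\lambda_k\le4\sqrt\beta$, at least $n/2$ eigenvalues are at most $\sqrt\beta$, and $T\ge3\sqrt{\lambda_k/\Delta}$. With probability at least $1-e^{-4p}$, noise with columns parallel to $\mathbf u_k$ can make the output orthogonal to $\mathbf u_k$, while obeying*

*(i) $\|\boldsymbol\xi_t\|\le136\sqrt{\lambda_k\Delta}\sqrt{p/n}$ for the schedule $\beta_t\equiv\beta$ of Xu and Li (2022);*

*(ii) $\|\boldsymbol\xi_t\|\le136\,\Delta\sqrt{p/n}$ for the schedule $\beta_1=2\beta$, $\beta_t=\beta$ $(t\ge2)$, which is the iteration of Aguié et al. (2026) with its first step rescaled.*

**Remark 1** Table 1 compares the guarantees. For $r\le n$ we have $H\le3\sqrt n/\Delta$, so our tolerance is always at least of the Hardt–Price order. For $p=q=k$, the noise conditions of Aguié et al., in which both constants are $1/32$, imply ours. Compared with Xu and Li, we need neither the column-space inclusion nor $\lambda_q>2\sqrt\beta$, and the iteration count has no factor $\log\frac1{\lambda_q-\lambda_{q+1}}$.

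**Table 1:** Guarantees up to constants, for $2\sqrt\beta=\lambda_{q+1}$ and $D=(\sqrt p-\sqrt{q-1})/\tau$. The angles $\vartheta_t,\vartheta_t'$ belong to an augmented iterate in $\mathbb R^{2n}$.

| | Iterations | First noise bound | Bound on $\lVert\mathbf U_q^\top\boldsymbol\xi_t\rVert$ |
|---|---|---|---|
| Hardt and Price (2014), $q=k$ | $\tilde O(\lambda_k/\Delta)$ | $\epsilon\Delta$ | $D\Delta/\sqrt n$ |
| Balcan et al. (2016) | $\tilde O(\lambda_k/\Delta)$ | $\epsilon\Delta$ | $\epsilon D\Delta/\sqrt n$ |
| Xu and Li (2022), under the inclusion | $\tilde O(\sqrt{\lambda_k/\Delta})$ | $\Delta\sin\vartheta_t$ | $\sqrt\Delta\cos\vartheta_t'$ |
| Aguié et al. (2026), $p=q=k$ | $\tilde O(\sqrt{\lambda_k/\Delta})$ | $\epsilon\Delta$ | $\Delta\cos\theta_{\max}(\mathbf X_t,\mathbf U_k)$, initially $D\Delta/\sqrt n$ |
| Theorem 1 | $\tilde O(\sqrt{\lambda_k/\Delta})$ | $\epsilon\Delta$ | $D/H$ |

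**Remark 2** Take $p\ge2(q-1)$, $r\asymp p$ and $\tau$ constant, so that $\delta_\star\asymp\sqrt p/H$. Every spectrum falls into one of two cases. If $H<66\sqrt r/\Delta$, then $\delta_\star\asymp\Delta$, and $\|\boldsymbol\xi_t\|\lesssim\epsilon\Delta$ alone suffices. Otherwise Theorem 2(a) matches $\delta_\star$ up to a constant. With $r\asymp p+\log T$, Theorem 2(b) matches it up to a factor $O(\log n\sqrt{1+\log(T)/p})$ for arbitrary algorithms.

**Remark 3** Two examples show the size of the gain, again with $\delta_\star\asymp\sqrt p/H$ and $r\asymp p$.

*Decaying spectra.* Suppose at most $L$ eigenvalues exceed $\lambda_k/2$. For $\lambda_j=j^{-\alpha}$ one may take $L=2^{1/\alpha}k$. Then $H\le(\sqrt r+2\sqrt L)/\Delta+4\sqrt n/\lambda_k$. Once $n\ge(p+L)\lambda_k^2/\Delta^2$, we get $\delta_\star\gtrsim\lambda_k\sqrt{p/n}$. This exceeds the two failure levels in Proposition 3 by factors of order $\sqrt{\lambda_k/\Delta}$ and $\lambda_k/\Delta$.

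*Evenly spread spectra.* If $\lambda_k-\lambda_{q+i}\asymp\Delta+\lambda_ki/n$ and $n\ge p\lambda_k/\Delta$, then $H\asymp\sqrt{n/(\lambda_k\Delta)}$ and $\delta_\star\asymp\sqrt{\lambda_k\Delta}\sqrt{p/n}$.

**Remark 4** Xu and Li asked whether the tolerance for $\|\boldsymbol\xi_t\|$ can scale with the square root of the gap. Theorem 1 tolerates $\|\boldsymbol\xi_t\|\le\min\{\epsilon\Delta/32,\delta_\star/4000\}$. In the examples above, the second term is the smaller one for large $n$, and its gap dependence is square-root or absent. The accuracy term $\epsilon\Delta$ remains linear.

### 3.2. Proof of Theorem 1

Dividing $\mathbf A$ and the noise by $2\sqrt\beta$, and $\beta_t$ by $4\beta$, preserves all column spaces. We may therefore assume $2\sqrt\beta=1$ and $\lambda_k=1+\Delta$. Put $\gamma_t=t/(t+6)$, and define an operator on sequences by

$$
(Jy)_t=\frac{y_{t+1}+\gamma_ty_{t-1}}{1+\gamma_t},\qquad t\ge0 .
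$$

For $t\ge1$ we have $(1+\gamma_t)(1+\gamma_{t-1})\beta_t=\gamma_t$. So by (2), for each $\mathbf v\in\mathbb R^p$, the *trajectory* $\mathbf z_t=\prod_{s<t}(1+\gamma_s)\,\mathbf Z_t\mathbf v$ lies in $\mathrm{col}(\mathbf Z_t)$ and satisfies

$$
(J\mathbf z)_t=(\mathbf A+\mathbf E_t)\mathbf z_t. \tag{5}
$$

Let $P_t(x)$ solve $(J-x)y=0$ with $y_0=1$. Let $g_{t,s}(x)$ solve $((J-x)y)_t=\mathbb 1\{t=s\}$ with $y_0=0$; it vanishes for $t\le s$. By linearity, every sequence satisfies

$$
y_t=P_t(x)y_0+\sum_{s<t}g_{t,s}(x)\,((J-x)y)_s. \tag{6}
$$

**Lemma 4**

*(a) If $x'\ge1$ and $|x|\le x'$, then $|P_t(x)|\le P_t(x')$ and $|g_{t,s}(x)|\le g_{t,s}(x')$. Also $P_t(1)=1$ and $g_{t,s}(1)\le\frac25(s+3)$.*

*(b) For $x\in[0,1]$,*

$$
|P_t(x)|\le d_t(x):=\min\Big\{1,\Big(\frac4{(t+3)\sqrt{1-x}}\Big)^3\Big\}.
$$

*(c) For $a\ge0$, the function $\log P_t(\cosh a)$ is convex in $a$, and $P_t(\cosh a)\ge e^{ta/2}/10$.*

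Let $\mathbf J_T$ be the $T\times T$ matrix of $J$ acting on $(y_0,\dots,y_{T-1})$ with $y_T=0$. For $x>1$, define

$$
\mathbf K(x)=(x\mathbf I-\mathbf J_T)^{-1},\qquad w_s(x)=g_{T,s}(x)/P_T(x).
$$

**Lemma 5** *Let $x>1$ and $0\le s,t<T$.*

*(a) Every real sequence satisfies $\sum_{i<T}w_i(x)((J-x)y)_i=y_T/P_T(x)-y_0$.*

*(b) Both $K_{t,s}(x)$ and $g_{t,s}(x)$ lie in $[0,P_t(x)w_s(x)]$.*

*(c) The weight $w_s(x)$ is nonincreasing in $x$ and at most $\frac25(s+3)$. Moreover, $P_s(x)w_s(x)\le(x^2-1)^{-1/2}$.*

Set $\mu=1+\Delta/2$, $\nu=1+3\Delta/4$ and $\varphi=P_T(\mu)$. We first show that $T\ge T_0$ implies

$$
\varphi\ge400M,\qquad P_T(\nu)\ge8M\varphi. \tag{7}
$$

Let $\rho=\sqrt{\Delta/\lambda_k}$, $a=\operatorname{arcosh}\mu$ and $a'=\operatorname{arcosh}\nu$. On $(1,\lambda_k]$, the derivative of $\operatorname{arcosh}$ is at least $(2\lambda_k\Delta)^{-1/2}$. Thus $a\ge\rho/3$ and $a'-a\ge\rho/6$. Since $Ta\ge8\log(8M)$, Lemma 4(c) gives $\varphi\ge(8M)^4/10\ge400M$ and $\log\varphi\ge Ta/4$. Convexity and $P_T(1)=1$ then give

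$$
\log\frac{P_T(\nu)}\varphi\ge\frac{a'-a}{a}\log\varphi\ge\frac{T\rho}{24}\ge\log(8M),
$$

which proves (7).

Write $w_t=w_t(\mu)$ and $\langle y\rangle=\sum_{t<T}w_ty_t$. Apply Lemma 5(a) at $x=\mu$ to the sequences $y_t=1$ and $y_t=g_{t,s}(1)$. This yields

$$
\frac1\Delta\le\langle1\rangle=\frac2\Delta\Big(1-\frac1\varphi\Big)\le\frac2\Delta,\qquad
\langle g_{\cdot,s}(1)\rangle=\frac2\Delta\Big(w_s-\frac{g_{T,s}(1)}\varphi\Big)\le\frac{2w_s}\Delta. \tag{8}
$$

The random start and the quantity $H$ enter through the next lemma.

**Lemma 6** *Put $\sigma=(\sqrt p-\sqrt{q-1})/(e\tau)$ and $b_t=2\sqrt r+2\sum_{j>q}d_t(\lambda_j)/\sqrt{j-q}$. With probability at least $1-\tau^{-(p+1-q)}-2e^{-r/2}$,*

$$
\sigma_{\min}(\mathbf U_q^\top\mathbf G)\ge\sigma,\qquad \|P_t(\boldsymbol\Sigma_{-q})\mathbf U_{-q}^\top\mathbf G\|\le b_t\quad\text{for all }t\ge0 .
$$

*Moreover, $\langle b\rangle/\sigma\le82/\delta_\star$ and $b_T/\sigma\le82\Delta/\delta_\star$.*

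Fix $\mathbf G$ in this event, and fix any run whose noise meets the hypotheses. The matrices $\mathbf E_t$ are now fixed, so the rest of the argument is deterministic.

Put $\delta=\delta_\star/4000$, $\delta'=\epsilon\Delta/32$ and $\eta=\min\{\delta,\delta'\}$. Note that $\delta_\star\le\Delta$. For $\mathbf z\in\mathrm{col}(\mathbf X_t)$,

$$
\|\mathbf U_k^\top\mathbf E_t\mathbf z\|\le\delta\|\mathbf z\|+\tfrac\Delta4\|\mathbf U_k^\top\mathbf z\|,\qquad
\|\mathbf U_{-k}^\top\mathbf E_t\mathbf z\|\le\delta'\|\mathbf z\|. \tag{9}
$$

This covers the relaxed condition for $p=q=k$, because then $\cos\theta_{\max}(\mathbf X_t,\mathbf U_k)\|\mathbf z\|\le\|\mathbf U_k^\top\mathbf z\|$.

When $q>k$, the component of $\mathbf E_t\mathbf z$ on $\mathbf u_{k+1},\dots,\mathbf u_q$ has norm at most $\eta\|\mathbf z\|$. In that case $T=T_0\le25\log(8M)/\rho$ and $\eta/\Delta\le\min\{\frac1{4000},\frac1{32M}\}$. Treating $M\le125$ and $M\ge125$ separately, we get

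$$
\frac{\eta T}{\sqrt{\lambda_k\Delta}}\le\frac{25\,\eta\log(8M)}\Delta\le\frac{25\log1000}{4000}<\frac1{16}. \tag{10}
$$

Let $m$ be the number of eigenvalues exceeding $\mu$, so that $k\le m\le q$. For $\mathbf c\in\mathbb R^m$, consider the trajectory starting at

$$
\mathbf z_0=\mathbf G(\mathbf U_q^\top\mathbf G)^\dagger\begin{bmatrix}\mathbf c\\\mathbf 0\end{bmatrix},
$$

a choice that follows Gu (2015) and Balcan et al. (2016). Our potential is $\Phi=\sum_{t<T}w_t\|\mathbf z_t\|$. We claim that whenever $\mathbf U_m^\top\mathbf z_T=\begin{bmatrix}\mathbf x\\\mathbf 0\end{bmatrix}$ with $\mathbf x\in\mathbb R^k$,

$$
\Phi\le\frac{23\|\mathbf x\|}{\Delta\varphi},\qquad \|\mathbf c\|\le\frac{\delta_\star\|\mathbf x\|}{7\Delta\varphi}. \tag{11}
$$

To prove this, let $y^{(1)}_t,\dots,y^{(4)}_t$ be the norms of the components of $\mathbf z_t$ on the eigenvectors with indices in $[1,k]$, $(k,m]$, $(m,q]$ and $(q,n]$, respectively.

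*Indices in $[1,k]$.* Project (5) onto $\mathbf U_k$ and use (9). Since $J$ has nonnegative coefficients,

$$
\lambda_ky^{(1)}_t\le(Jy^{(1)})_t+\delta\|\mathbf z_t\|+\tfrac\Delta4y^{(1)}_t,
$$

that is, $((J-\nu)y^{(1)})_t\ge-\delta\|\mathbf z_t\|$. Apply Lemma 5(a) first at $\nu$, using $w_t(\nu)\le w_t$, and then at $\mu=\nu-\Delta/4$. We obtain

$$
y^{(1)}_0\le\frac{\|\mathbf x\|}{P_T(\nu)}+\delta\Phi,\qquad
\langle y^{(1)}\rangle\le\frac4\Delta\Big(\frac{\|\mathbf x\|}\varphi+\delta\Phi\Big). \tag{12}
$$

*Indices in $(k,m]$.* In the same way, $((\mu-J)y^{(2)})_t\le\eta\|\mathbf z_t\|$, and here $y^{(2)}_T=0$. Multiplying by the nonnegative matrix $\mathbf K(\mu)$ and using Lemma 5(b) gives $y^{(2)}_t\le\eta P_t(\mu)\Phi$. In particular $y_0^{(2)}\le\delta\Phi$. By (7) and (12),

$$
\|\mathbf c\|\le y^{(1)}_0+y^{(2)}_0\le\frac{\delta_\star\|\mathbf x\|}{8\Delta\varphi}+\frac{\delta_\star\Phi}{2000}. \tag{13}
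$$

*Indices in $(m,q]$.* These components start at zero, and their eigenvalues lie in $[0,\mu]$. By (6) and Lemmas 4(a) and 5(b),

$$
y^{(3)}_t\le\eta\sum_{s<t}g_{t,s}(\mu)\|\mathbf z_s\|\le\eta P_t(\mu)\Phi .
$$

Since $\mu^2-1\ge\lambda_k\Delta/4$, Lemma 5(c) and (10) give

$$
\langle y^{(2)}\rangle+\langle y^{(3)}\rangle\le\frac{2\eta T\,\Phi}{\sqrt{\mu^2-1}}\le\frac\Phi4. \tag{14}
$$

This is the only step that needs an upper bound on $T$. If $q=k$, both index sets are empty and the left side is zero.

*Indices in $(q,n]$.* These eigenvalues lie in $[0,1]$. By (6) and Lemmas 4(a) and 6,

$$
y^{(4)}_t\le\frac{b_t\|\mathbf c\|}\sigma+\delta'\sum_{s<t}g_{t,s}(1)\|\mathbf z_s\| .
$$

Summing with the weights $w_t$ and using (8), we get

$$
\langle y^{(4)}\rangle\le\frac{82\|\mathbf c\|}{\delta_\star}+\frac\Phi{16}. \tag{15}
$$

Now add the weighted bounds in (12), (14) and (15), and substitute (13):

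$$
\Phi\le\Big(4+\frac{82}8\Big)\frac{\|\mathbf x\|}{\Delta\varphi}+\Big(\frac1{1000}+\frac14+\frac{82}{2000}+\frac1{16}\Big)\Phi .
$$

The last coefficient is below $0.36$, which gives the first bound in (11). The second follows from (13).

Taking $\mathbf x=\mathbf 0$ in (11) shows that the linear map $\mathbf c\mapsto\mathbf U_m^\top\mathbf z_T$ on $\mathbb R^m$ is injective, and hence surjective. So for every unit $\mathbf x\in\mathbb R^k$, some trajectory has $\mathbf U_m^\top\mathbf z_T=\begin{bmatrix}\mathbf x\\\mathbf 0\end{bmatrix}$. For $j>m$ we have $|g_{T,s}(\lambda_j)|\le g_{T,s}(\mu)=\varphi w_s$. Therefore (6), Lemma 6, (11) and (7) give

$$
\|\mathbf z_T-\mathbf U_k\mathbf x\|=\|\mathbf U_{-m}^\top\mathbf z_T\|
\le\frac{b_T\|\mathbf c\|}\sigma+\varphi\,\delta'\Phi
\le\frac{12}\varphi+\frac{23\epsilon}{32}<\frac{3\epsilon}4 .
$$

Since $\mathbf z_T\in\mathrm{col}(\mathbf Z_T)$, we conclude that $\sin\theta_{\max}(\mathbf X_T,\mathbf U_k)<\epsilon$. The argument, including Lemma 6, uses $H$ only as an upper bound on the expression in (3). This completes the proof. □

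## 4. Applications

Below, $T_0$ is as in Theorem 1 and $\pi_0=\tau^{-(p+1-q)}+2e^{-r/2}$ is its failure probability.

### 4.1. Distributed PCA

Let $\mathbf A=\frac1S\sum_{i=1}^S\mathbf A^{(i)}$, where node $i$ holds $\mathbf A^{(i)}$ and $\|\mathbf A^{(i)}-\mathbf A\|\le\zeta$. In each round a central node broadcasts $\mathbf X_t$, averages the products $\mathbf A^{(i)}\mathbf X_t$ that it receives, and applies (1). An adaptive adversary may suppress up to $\alpha S$ replies per round, where $\alpha\le1/2$.

**Theorem 7** *If $\alpha\zeta\le\min\{\epsilon\Delta/64,\ \delta_\star/8000\}$, then $\sin\theta_{\max}(\mathbf X_{T_0},\mathbf U_k)<\epsilon$ with probability at least $1-\pi_0$. The total communication is $O(npST_0)$ numbers.*

**Proof** The deviations $\mathbf A^{(i)}-\mathbf A$ sum to zero, so their sum over the responding nodes has norm at most $\alpha S\zeta$. Hence $\|\boldsymbol\xi_t\|\le\alpha\zeta/(1-\alpha)\le2\alpha\zeta$, and (4) holds. □

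The earlier noise conditions require $\alpha\zeta\lesssim\Delta\sqrt{p/n}$ in this argument. For decaying spectra in high dimension, the tolerated fraction of lost replies is therefore larger by a factor of order $\lambda_k/\Delta$.

### 4.2. Memory-Efficient Streaming PCA

Suppose independent samples from $\mathcal N(\mathbf 0,\mathbf A)$ arrive in a stream. Iteration $t$ uses $\mathbf A_t\mathbf X_t$, where $\mathbf A_t$ is the empirical covariance of $B$ fresh samples. This product can be accumulated in $O(np)$ memory.

**Theorem 8** *Let $\ell=\log(40T_0)$. There is an absolute constant $C$ such that*

$$
B\ge C\lambda_1\Big(\frac{\operatorname{tr}\mathbf A+\lambda_1\ell}{\epsilon^2\Delta^2}+\frac{\lambda_1(p+\ell)}{\delta_\star^2}\Big)
$$

*implies $\sin\theta_{\max}(\mathbf X_{T_0},\mathbf U_k)<\epsilon$ with probability at least $0.95-\pi_0$.*

**Proof** For $B$ centered Gaussian samples with covariance $\boldsymbol\Gamma$, Koltchinskii and Lounici (2017) show that, with probability at least $1-e^{-\ell}$, the empirical covariance has error $O(\sqrt{\|\boldsymbol\Gamma\|v}+v)$, where $v=(\operatorname{tr}\boldsymbol\Gamma+\|\boldsymbol\Gamma\|\ell)/B$. Condition on the past and apply this twice: to the samples, and to their projections onto $\mathrm{col}([\mathbf U_q,\mathbf X_t])$. The projected covariance has trace at most $2p\lambda_1$. Since $\epsilon\Delta\le\lambda_1$ and $\delta_\star\le\lambda_1$, the two bounds give (4) for $\boldsymbol\xi_t=(\mathbf A_t-\mathbf A)\mathbf X_t$. A union bound over the $2T_0$ events finishes the proof. □

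In the setting of Remark 2, the second term of $B$ is $\tilde O(\lambda_1^2H^2)$, whereas the earlier conditions give $\tilde O(\lambda_1^2n/\Delta^2)$. We do not claim optimal sample complexity. Analyses that exploit independence, such as that of Allen-Zhu and Li (2017), can use fewer samples with many more sequential updates.

## 5. Conclusion

With a fixed momentum warm-up, the noisy power method runs at the accelerated rate and tolerates noise determined by the whole spectrum through $H$. Under constant-factor oversampling, this tolerance is sharp among momentum schedules and nearly sharp among all algorithms.

Several limitations remain. The lower bound for arbitrary algorithms loses logarithmic factors, and for $p$ close to $q$ the bounds also differ by the factor $\sqrt p/(\sqrt p-\sqrt{q-1})$. The method needs a value of $2\sqrt\beta$ in $[\lambda_{q+1},\lambda_k)$. For $q>k$, the guarantee is proved at a prescribed stopping time. We have not optimized the constants.

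## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. *ICML*, 2026. arXiv:2602.03682.

Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. *COLT*, 2016.

R. Berthier, F. Bach, and P. Gaillard. Accelerated gossip in networks of given dimension using Jacobi polynomial iterations. *SIAM J. Math. Data Sci.*, 2020.

H. Brakhage. On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, 1987.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 18.

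M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 2015.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. *NIPS*, 2014.

V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*, 2017.

V. V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

J. A. Tropp. Randomized block Krylov methods for approximating extreme eigenvalues. *Numer. Math.*, 2022.

P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré. Accelerated stochastic power iteration. *AISTATS*, 2018.

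Z. Xu. On the accelerated noise-tolerant power method. *AISTATS*, 2023.

Z. Xu and P. Li. Faster noisy power method. *ALT*, 2022.

## Appendix

We use three Gaussian estimates.

**(G1)** For a standard Gaussian $N\times p$ matrix, $\sigma_{\max}>\sqrt N+\sqrt p+s$ has probability at most $e^{-s^2/2}$. For $N\ge p$, so does $\sigma_{\min}<\sqrt N-\sqrt p-s$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** If $\mathbf W$ has at most $p$ rows, $\|\mathbf W\|\le1$ and $\mathbf g$ is standard Gaussian, then $\Pr[\|\mathbf W\mathbf g\|>\sqrt p+s]\le e^{-s^2/2}$. This is Gaussian concentration for Lipschitz functions.

**(G3)** For a standard Gaussian $q\times p$ matrix with $q\le p$, we have $\Pr[\sigma_{\min}<\frac{p-q+1}{e\tau\sqrt p}]\le\tau^{-(p-q+1)}$. For $q\ge2$ this follows from Halko et al. (2011, Proposition A.3). For $q=1$ it follows from the Chernoff bound $\Pr[\chi_p^2\le py]\le(ey)^{p/2}$, valid for $0<y<1$.

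### Proof of Lemma 4

(a) Both $P_t$ and $g_{t,s}/(1+\gamma_s)$ are generated by

$$
y_{i+1}=(1+\gamma_i)xy_i-\gamma_iy_{i-1},
$$

from $(y_0,y_1)=(1,x)$ and $(y_s,y_{s+1})=(0,1)$, respectively. Regard the subsequent coefficients $\gamma_i\in[0,1]$ as independent variables. Then $y_t$ is affine in each of them. It is therefore a convex combination, with weights independent of $x$, of its values at choices $\gamma_i\in\{0,1\}$.

The choice $\gamma_i=1$ is the Chebyshev recurrence, and $\gamma_i=0$ restarts that recurrence with $y_{i+1}=xy_i$. Hence $P_t$ is a convex combination of products $\prod_i\mathsf T_{l_i}$. Likewise, for $t>s$, $g_{t,s}/(1+\gamma_s)$ is a convex combination of products $\mathsf U_{l_0}\prod_i\mathsf T_{l_i}$. The two comparisons follow from $|\mathsf T_l(x)|\le\mathsf T_l(x')$ and $|\mathsf U_l(x)|\le\mathsf U_l(x')$, and $P_t(1)=1$ follows from $\mathsf T_l(1)=1$.

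At $x=1$, the increments obey $y_{i+1}-y_i=\gamma_i(y_i-y_{i-1})$. Put $\psi_i=\prod_{l=s+1}^i\frac l{l+6}$ for $i\ge s$. Then $5\psi_i=(i+6)\psi_i-(i+7)\psi_{i+1}$, so $\sum_{i\ge s}\psi_i\le(s+6)/5$. Thus $g_{t,s}(1)\le(1+\gamma_s)(s+6)/5=\frac25(s+3)$.

(b) The recurrence $(2t+6)xP_t=(t+6)P_{t+1}+tP_{t-1}$ identifies $P_t$ as the Gegenbauer polynomial of parameter $3$, normalized at $1$. Equivalently, $P_t=\mathsf T_l'''/\mathsf T_l'''(1)$ with $l=t+3$ (DLMF, §18.9). Here

$$
\mathsf T_l'''(1)=\frac{l^2(l^2-1)(l^2-4)}{15}\ge\frac{8\,l^6}{243}.
$$

Chebyshev's differential equation and its derivative read

$$
(1-x^2)\mathsf T_l''=x\mathsf T_l'-l^2\mathsf T_l,\qquad (1-x^2)\mathsf T_l'''=3x\mathsf T_l''-(l^2-1)\mathsf T_l' .
$$

Put $y=l\sqrt{1-x^2}$. From $|\mathsf T_l|\le1$ and $|\mathsf T_l'|\le l^2/y$, we obtain $|\mathsf T_l'''|\le l^6(y^{-3}+3y^{-4}+3y^{-5})$. For $y\ge4$ this gives

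$$
|P_t(x)|\le\frac{243}8\cdot\frac{31}{16}\,y^{-3}\le(4/y)^3 .
$$

The claim follows because $y\ge l\sqrt{1-x}$ and, by (a), $|P_t(x)|\le1$.

(c) By the proof of (a), $P_t(\cosh a)$ is a nonnegative combination of exponentials in $a$, so it is log-convex. The Laplace integral for Gegenbauer polynomials (DLMF, 18.10.4) states that

$$
P_t(\cosh a)=\frac{15}{16}\int_{-1}^1(\cosh a+v\sinh a)^t(1-v^2)^2\,dv .
$$

Convexity of the exponential gives $\cosh a+v\sinh a\ge e^{va}$. Since $\frac{15}{16}\int_{1/2}^1(1-v^2)^2dv=\frac{53}{512}>\frac1{10}$, the bound follows. □

### Proof of Lemma 5

Part (a) is (6) at $t=T$, divided by $P_T(x)$.

The matrix $\mathbf J_T$ is nonnegative with row sums at most $1$. Hence $\mathbf K(x)=\sum_{l\ge0}x^{-l-1}\mathbf J_T^l$ is entrywise nonnegative and nonincreasing in $x$. Let $y$ be its column $s$, extended by $y_T=0$. Then $((J-x)y)_t=-\mathbb 1\{t=s\}$ for $t<T$, and (6) gives $y_t=P_t(x)y_0-g_{t,s}(x)$. Setting $t=T$ shows that $y_0=w_s(x)$. Therefore

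$$
K_{t,s}(x)+g_{t,s}(x)=P_t(x)w_s(x).
$$

Both terms on the left are nonnegative, which proves (b).

In particular, $w_s(x)=K_{0,s}(x)$ is nonincreasing. Its limit as $x\downarrow1$ is $g_{T,s}(1)\le\frac25(s+3)$.

Finally, $P_s(x)w_s(x)=K_{s,s}(x)$ is a weighted sum over closed walks on a path. A closed walk crosses each edge equally often in both directions, and $(\mathbf J_T)_{i-1,i}(\mathbf J_T)_{i,i-1}=\beta_i\le1/4$. Hence

$$
K_{s,s}(x)\le\sum_{l\ge0}\binom{2l}l4^{-l}x^{-2l-1}=(x^2-1)^{-1/2}. \qquad\square
$$

### Proof of Lemma 6

The bound on $\sigma_{\min}$ follows from (G3), since $(p-q+1)/\sqrt p\ge\sqrt p-\sqrt{q-1}$.

Let $\mathbf G^{[i]}$ consist of the first $i$ rows of $\mathbf U_{-q}^\top\mathbf G$. By (G1) with $s=\sqrt i+\sqrt r$, we have $\|\mathbf G^{[i]}\|\le2\sqrt i+2\sqrt r$ for all $i$, except with probability at most $\sum_{i\ge1}e^{-(i+r)/2}\le2e^{-r/2}$.

Fix $t$. The numbers $D_i=d_t(\lambda_{q+i})$, extended by $D_{n-q+1}=0$, are nonincreasing in $i$. Lemma 4(b) and summation by parts give

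$$
\begin{aligned}
\|P_t(\boldsymbol\Sigma_{-q})\mathbf U_{-q}^\top\mathbf G\|
&\le\|\operatorname{diag}(D_i)\mathbf U_{-q}^\top\mathbf G\|\le\sum_i(D_i-D_{i+1})\|\mathbf G^{[i]}\|\\
&\le2\sqrt r+2\sum_iD_i(\sqrt i-\sqrt{i-1})\le b_t .
\end{aligned}
$$

Next let $x\in[0,1)$ and $L=4/\sqrt{1-x}\ge4$. By Lemma 5(c),

$$
\langle d(x)\rangle\le\frac25\sum_{l\ge3}l\min\{1,(L/l)^3\}\le\frac25\Big(\frac{L(L+1)}2+\frac{L^3}{L-1}\Big)\le\frac45L^2\le\frac{13}{1-x}.
$$

By (8), also $\langle d(x)\rangle\le2/\Delta$ for all $x\in[0,1]$. Since $\lambda_k-x=\Delta+(1-x)$, the two bounds give $\langle d(x)\rangle\le15/(\lambda_k-x)$. It follows that $\langle b\rangle\le30H$.

The sequence $b_t$ is nonincreasing, so $b_T\le\langle b\rangle/\langle1\rangle\le30\Delta H$. Both claims now follow from $30H/\sigma=30e/\delta_\star\le82/\delta_\star$. □

### Proof of Theorem 2

Write $h_N=\lambda_k-\lambda_{k+N}$ for $1\le N\le n-k$. In the sum in (3), the indices $j\le k+256r$ contribute at most $32\sqrt r/\Delta$. The remaining indices $j=k+N$ satisfy $j-q\ge N/2$. The hypothesis $H\ge66\sqrt r/\Delta$ therefore implies

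$$
\sum_{256r<N\le n-k}\frac1{\sqrt N\,h_N}\ge\frac H{2\sqrt2}\ge\frac H3. \tag{16}
$$

In particular, $n-k>256r$.

**Part (a).** Put $N_0=256p$ and $\mathbf g=\mathbf G^\top\mathbf u_k$. Let $\mathbf G_N$ have rows $\mathbf u_{k+i}^\top\mathbf G$ for $1\le i\le N$. By (G1) and (G2), we have $\|\mathbf g\|\le4\sqrt p$ and $\sigma_{\min}(\mathbf G_N)\ge\sqrt N/2$ for all $N\ge N_0$, except with probability at most

$$
e^{-9p/2}+\sum_{N\ge N_0}e^{-49N/512}\le e^{-4p}.
$$

On this event, for each $N\ge N_0$ there is a vector $\mathbf v^N\in\mathbb R^N$ with

$$
\mathbf G_N^\top\mathbf v^N=\mathbf g,\qquad\|\mathbf v^N\|\le8\sqrt{p/N}. \tag{17}
$$

We use noise of the form $\boldsymbol\xi_s=\mathbf u_k\mathbf e_s^\top\mathbf X_s$, for vectors $\mathbf e_s$ chosen below. Its norm is at most $\|\mathbf e_s\|$. By (2), $\mathbf u_j^\top\mathbf Z_s=Q_s(\lambda_j)\mathbf u_j^\top\mathbf G$ for $j\ne k$, and

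$$
\mathbf u_k^\top\mathbf Z_T=Q_T(\lambda_k)\mathbf g^\top+\sum_{s<T}Q_{T,s}(\lambda_k)\,\mathbf e_s^\top\mathbf Z_s. \tag{18}
$$

Here $Q_{t,s}$ obeys the same recurrence in $t$ as $Q_t$, starting from $Q_{s,s}=0$ and $Q_{s+1,s}=1$.

We first bound how fast any schedule can suppress an eigenvalue. Let $\mathbf B_t$ be the symmetric tridiagonal $t\times t$ matrix, indexed from $0$, with zero diagonal and off-diagonal entries $\sqrt{\beta_1},\dots,\sqrt{\beta_{t-1}}$. Then $Q_t(x)=\det(x\mathbf I-\mathbf B_t)$. By Sylvester's criterion, admissibility gives $\lambda_k\mathbf I-\mathbf B_T\succ\mathbf 0$. As $\mathbf B_T$ is nonnegative, its spectral radius is below $\lambda_k$. Cramer's rule gives

$$
\omega_s:=\frac{Q_{T,s}(\lambda_k)Q_s(\lambda_k)}{Q_T(\lambda_k)}=\big[(\lambda_k\mathbf I-\mathbf B_T)^{-1}\big]_{s,s}>0 .
$$

Put $\Omega_s=\sum_{i<s}\omega_i$. Comparing Neumann series entrywise shows that $\operatorname{tr}(\lambda_k\mathbf I-\mathbf B_s)^{-1}\le\Omega_s$ for $s\le T$. Let $\zeta_i$ be the eigenvalues of $\mathbf B_s$. Whenever $h\ge0$ and $2h\Omega_s\le1$,

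$$
\frac{Q_s(\lambda_k-h)}{Q_s(\lambda_k)}=\prod_i\Big(1-\frac h{\lambda_k-\zeta_i}\Big)\ge1-h\Omega_s\ge\frac12 .
$$

Consequently, if $N\ge N_0$ and $2h_N\Omega_s\le1$, then (17) shows that

$$
\mathbf f_{s,N}=\sum_{i\le N}\frac{Q_s(\lambda_k)}{Q_s(\lambda_{k+i})}\,v_i^N\,\mathbf u_{k+i}
\quad\text{satisfies}\quad
\mathbf f_{s,N}^\top\mathbf Z_s=Q_s(\lambda_k)\mathbf g^\top,\quad\|\mathbf f_{s,N}\|\le16\sqrt{p/N}.
$$

Let $\bar y=1/(2h_{N_0})$. If $\Omega_T\le\bar y$, use no noise. The vector $\mathbf u_k-\mathbf f_{T,N_0}$ is then orthogonal to $\mathrm{col}(\mathbf Z_T)$, has norm at most $\sqrt2$, and has inner product $1$ with $\mathbf u_k$. Hence $\sin\theta_{\max}\ge1/\sqrt2$.

Suppose instead that $\Omega_T>\bar y$. For $0\le y\le\bar y$, let $N(y)$ be the largest $N\le n-k$ with $2h_Ny\le1$. This function is nonincreasing and at least $N_0$. For $s\in\mathcal S=\{s<T:\Omega_s\le\bar y\}$, put $N_s=N(\Omega_s)$. The intervals $[\Omega_s,\Omega_{s+1})$ with $s\in\mathcal S$ cover $[0,\bar y]$. By (16),

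$$
I:=\sum_{s\in\mathcal S}\omega_s\sqrt{N_s}\ge\int_0^{\bar y}\sqrt{N(y)}\,dy\ge\sum_{N_0<N\le n-k}\frac{\sqrt N-\sqrt{N-1}}{2h_N}\ge\frac H{12}.
$$

Choose $\mathbf e_s=-(\sqrt{N_s}/I)\,\mathbf f_{s,N_s}$ for $s\in\mathcal S$, and $\mathbf e_s=\mathbf 0$ otherwise. Then $\|\mathbf e_s\|\le16\sqrt p/I\le192\sqrt p/H$, and (18) becomes

$$
\mathbf u_k^\top\mathbf Z_T=Q_T(\lambda_k)\Big(1-\frac1I\sum_{s\in\mathcal S}\omega_s\sqrt{N_s}\Big)\mathbf g^\top=\mathbf 0 .
$$

So $\sin\theta_{\max}=1$ in this case.

**Part (b).** We hide a random eigenvector, as is customary in query lower bounds (see Simchowitz et al., 2018). By (16) and $\sum_{2\le N\le n}1/N\le\log n$, some $N>256r$ satisfies $h_N/\sqrt N\le3\log(n)/H$.

Let $V=\operatorname{span}(\mathbf u_k,\dots,\mathbf u_{k+N})$. Obtain $\mathbf A_0$ from $\mathbf A$ by replacing its $N+1$ eigenvalues on $V$ with $\lambda_{k+1},\dots,\lambda_{k+N},\lambda_{k+N}$. Draw a standard Gaussian vector $\mathbf g$ in $V$, and set

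$$
\mathbf u=\mathbf g/\|\mathbf g\|,\qquad \mathbf P=\mathbf I-\mathbf u\mathbf u^\top,\qquad \mathbf A'=\mathbf P\mathbf A_0\mathbf P+\lambda_k\mathbf u\mathbf u^\top .
$$

Cauchy interlacing on $V\cap\mathbf u^\perp$ gives the stated eigenvalue bounds. The vectors $\mathbf u_1,\dots,\mathbf u_{k-1},\mathbf u$ span a top-$k$ eigenspace of $\mathbf A'$.

Let $\mathbf C$ equal $\lambda_k\mathbf I-\mathbf A_0$ on $V$ and zero on $V^\perp$, so that $\|\mathbf C\|=h_N$. Then

$$
\mathbf A'-\mathbf A_0=\mathbf C-\mathbf P\mathbf C\mathbf P=\mathbf u\mathbf u^\top\mathbf C+\mathbf P\mathbf C\mathbf u\mathbf u^\top .
$$

Hence $\|(\mathbf A'-\mathbf A_0)\mathbf X\|\le\|\mathbf X^\top\mathbf C\mathbf u\|+h_N\|\mathbf X^\top\mathbf u\|$. The oracle answers $\mathbf A_0\mathbf X$ whenever that answer is within the allowed error, and answers $\mathbf A'\mathbf X$ otherwise.

Fix the algorithm's random seed. Let $\mathbf X_0,\dots,\mathbf X_{T-1}$ be its queries, and $\widehat{\mathbf X}$ an orthonormal basis of its output, when every answer is $\mathbf A_0\mathbf X_t$. None of these depends on $\mathbf g$. Apply (G2) to the $2T+1$ matrices $\mathbf X_t^\top$, $\mathbf X_t^\top\mathbf C/h_N$ and $\widehat{\mathbf X}^\top$. With probability at least $0.9$, each maps $\mathbf g$ to a vector of norm at most $\sqrt r$. By (G1), $\|\mathbf g\|\ge\sqrt N/2$ with probability at least $0.9$. On both events,

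$$
\|(\mathbf A'-\mathbf A_0)\mathbf X_t\|\le4h_N\sqrt{r/N}\le\frac{12\sqrt r\,\log n}H\quad\text{for all }t<T .
$$

By induction on $t$, the actual run coincides with the run on $\mathbf A_0$. Its output satisfies $\|\widehat{\mathbf X}^\top\mathbf u\|\le2\sqrt{r/N}\le1/8$, so the error is at least $\sqrt{63/64}>0.99$. □

### Proof of Proposition 3

Normalize so that $2\sqrt\beta=1$, and write $\lambda_k=\cosh a\le2$. Then $\sqrt{\Delta/(2\lambda_k)}\le a\le\sqrt{2\Delta}$, so $Ta\ge2$.

Let $\mathcal J=\{j:\lambda_j\le1/2\}$, which has at least $n/2\ge256p$ elements. As in (17), with probability at least $1-e^{-4p}$ there is a vector $\mathbf v$ with

$$
\sum_{j\in\mathcal J}v_j\mathbf u_j^\top\mathbf G=\mathbf u_k^\top\mathbf G,\qquad\|\mathbf v\|\le8\sqrt{2p/n}.
$$

Use the noise $\boldsymbol\xi_s=\mathbf u_k\mathbf e_s^\top\mathbf X_s$, where

$$
\mathbf e_s=-\sum_{j\in\mathcal J}\frac{v_j\operatorname{sign}Q_s(\lambda_j)}{\kappa_j}\,\mathbf u_j,\qquad
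\kappa_j=\sum_{s<T}\frac{Q_{T,s}(\lambda_k)\,|Q_s(\lambda_j)|}{Q_T(\lambda_k)} .
$$

By (18), $\mathbf u_k^\top\mathbf Z_T=\mathbf 0$. Also $\|\mathbf e_s\|\le8\sqrt{2p/n}/\min_j\kappa_j$, so it remains to bound $\kappa_j$ from below.

In case (i), $Q_t=2^{-t}\mathsf U_t$. In case (ii), $Q_t=2^{1-t}\mathsf T_t$ for $t\ge1$. In both cases $Q_{T,s}(\lambda_k)=2^{-(T-s-1)}c_s$, where $c_s=\sinh((T-s)a)/\sinh a$ is decreasing in $s$.

Fix $j\in\mathcal J$, and let $y_s$ be $\mathsf U_s(\lambda_j)$ in case (i) and $\mathsf T_s(\lambda_j)$ in case (ii). The recurrence preserves $y_s^2-2\lambda_jy_sy_{s+1}+y_{s+1}^2$, which equals $1$ or $1-\lambda_j^2$, respectively. Thus $|y_s|+|y_{s+1}|\ge\sqrt3/2>4/5$. Using $y_0=1$ and $Ta\ge2$, we get

$$
\sum_{s<T}c_s|y_s|\ge\frac25\sum_{s<T}c_s\ge\frac25\cdot\frac{\cosh(Ta)-1}{a\sinh a}\ge\frac{\cosh(Ta)}{4a\sinh a}.
$$

In case (i), $\mathsf U_T(\lambda_k)\le e^a\cosh(Ta)/\sinh a$ and $e^a\le4$. Hence

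$$
\kappa_j=\frac{2\sum_sc_s|y_s|}{\mathsf U_T(\lambda_k)}\ge\frac1{8a}\ge\frac1{12\sqrt\Delta}.
$$

In case (ii),

$$
\kappa_j\ge\frac{\sum_sc_s|y_s|}{\cosh(Ta)}\ge\frac1{4\sinh^2a}\ge\frac1{12\Delta}.
$$

Since $96\sqrt2<136$ and $2\sqrt\beta<\lambda_k$, undoing the normalization gives both noise bounds. □
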